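\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Sample Complexity of Gaussian Classification with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Classifiers are often trained on personal records, so it matters how much
additional data differential privacy requires. We answer this question for
Gaussian classes in $\mR^d$ with unknown and unrestricted means and
covariances. For every pair of classes, neither nested inside the other, the
best error of an $(\eps,\delta)$-private learner with $n$ examples is the Bayes
error of the best $\eps n/d$ linear features. This holds up to a small additive
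error and polylogarithmic factors in the number of features. A polynomial time
algorithm attains the bound, and no private algorithm improves on it, whatever
kind of classifier it outputs. For $C$ classes with margin $m$, where
$\log C\lesssim m\lesssim d$, we show that $\tilde\Theta(Cd^2/(\eps m))$
examples are necessary and sufficient. Without privacy,
$\tilde O(C(d+d^2/m^2))$ examples suffice.
\end{abstract}

\section{Introduction}

A classifier trained on voice recordings or medical measurements depends on the
records of particular people, and publishing it can expose those records.
\emph{Differential privacy}~\cite{DMNS06} limits this exposure by requiring
that no single record has much effect on the distribution of the output. The
price is paid in data, since a private learner may need many more examples to
reach the same accuracy.

Gaussian classifiers, which describe each class by a centroid and a covariance
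matrix, are among the most common multiclass models. Pathak and
Raj~\cite{PR10} proposed to train them privately by perturbing the large margin
objective of Sha and Saul~\cite{SS06}. Their risk bound grows with the number of
classes $C$ and with the fourth power of the dimension $d$, and the margin plays
no part in it. They expected a large margin to make privacy cheaper, and left
this to future work.

In this paper we determine the cost of privacy when the classes are Gaussian.
Our main result describes each two-class problem individually. Let $e_k$ be the
smallest error of any rule that looks at only $k$ linear features of the input.
We prove that
\[
 \text{best private error from $n$ examples}\;\approx\; e_k,
 \qquad k=\eps n/d .
\]
The precise statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. The
upper bound is attained in polynomial time, with no assumption on the means or
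the condition numbers. The lower bound covers arbitrary output classifiers and
learners that know the problem up to a change of coordinates. It requires only
that neither class is nested inside the other, a condition that cannot simply be
dropped. So a private learner pays $d/\eps$ examples for each discriminant
direction, and gains essentially nothing from the directions it cannot pay for.
A non-private learner, in contrast, can pool weak evidence from all directions.

We also settle the roles of the margin and of the number of classes. If every
two classes are at Bhattacharyya distance at least $m$, where
$\log C\lesssim m\lesssim d$, the private sample complexity is
$\tilde\Theta(Cd^2/(\eps m))$ (Theorems~\ref{thm:multi}
and~\ref{thm:multilower}). Without privacy it is $\tilde O(C(d+d^2/m^2))$. The
margin therefore does make privacy cheaper, but it divides the $d^2$ term by $m$
instead of $m^2$. At $m=\sqrt d$, privacy raises the number of examples per
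class from about $d$ to about $d^{3/2}/\eps$.

\section{Differential Privacy}

Two datasets are \emph{adjacent} if one is obtained from the other by replacing
one example, label included. Two random variables $Z,Z'$ are
\emph{$(\eps,\delta)$-close} if
$\Pr[Z\in E]\le e^\eps\Pr[Z'\in E]+\delta$ for every event $E$, and the same
holds with $Z$ and $Z'$ exchanged.

\begin{definition}
An algorithm is $(\eps,\delta)$-differentially private if its outputs on any two
adjacent datasets are $(\eps,\delta)$-close.
\end{definition}

Privacy is required on all datasets. The Gaussian assumption is used only for
accuracy. We take $0<\eps\le1$ and $0<\delta\le1/2$, and our lower bounds also
cover $\delta=0$. We use the following known results.

\begin{itemize}
\item \emph{Composition}~\cite{DR14}. Privacy parameters add under adaptive
composition. Also, for $\eps_0\le1$ and any $\delta'>0$, a sequence of $T$
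adaptively chosen $(\eps_0,\delta_0)$-private steps is
$(\eps_0\sqrt{2T\log(1/\delta')}+2T\eps_0^2,\;T\delta_0+\delta')$-private.
\item \emph{Noise addition}~\cite{DR14}. Two vectors at Euclidean distance at
most $b$ become $(\eps,\delta)$-close after adding spherical Gaussian noise of
standard deviation $O(b\sqrt{\log(1/\delta)}/\eps)$. For scalars, Laplace noise
of scale $b/\eps$ gives $(\eps,0)$-closeness.
\item \emph{Subsampling}~\cite{KLNRS08,BBG18}. Running a $(1,\delta)$-private
algorithm on $n_0$ examples, drawn without replacement from at least
$2n_0/\eps$, is $(\eps,\delta)$-private.
\item \emph{Learning one Gaussian}~\cite{AL22}. A polynomial time
$(\eps,\delta)$-private algorithm learns any Gaussian on $\mR^p$ to total
variation distance $\alpha$, with probability $1-\alpha$, from
$\tilde O(p^2/(\alpha^2\eps))$ samples.
\end{itemize}

The notation $\tilde O$ and $\tilde\Theta$ hides powers of logarithms of the
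parameters, including $1/\delta$. Running times count arithmetic operations,
random draws, and calls to a solver for convex quadratic programs.

\subsection{Related Work}

Pathak and Raj~\cite{PR10} build on the objective perturbation method of
Chaudhuri, \emph{et al.}~\cite{CMS11}. We do not rely on their analysis. Nguyen,
\emph{et al.}~\cite{NUZ20} and Bassily, \emph{et al.}~\cite{BMS22} give private
learners whose sample size depends on a Euclidean margin. Applied to quadratic
features, such bounds give the order $d^2/(\eps m)$ for two well-conditioned
classes in known coordinates. They do not cover unknown ill-conditioned
covariances, and they do not give the order $dk/\eps$. The lower bound
in~\cite{NUZ20} is for $\delta=0$ and worst-case distributions.

For unrestricted Gaussian classes, the general method has been to learn each
class, at a cost of $\tilde O(d^2/\eps)$ examples per class~\cite{AL22}.
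Kamath, \emph{et al.}~\cite{KMS22} show that private covariance estimation needs
order $d^2$ samples in Frobenius norm and order $d^{3/2}$ in spectral norm. Thus
even whitening the data costs more than our algorithms spend when
$k\ll\sqrt d$ or $m\gg\sqrt d$. Private generation of synthetic Gaussian points
is studied in~\cite{GHKM23,ZYE26}. Lower bounds for estimation or sampling do
not apply to a classifier, which need not reveal parameters or produce samples.
Lower bounds on the information that accurate classifiers retain about their
training data~\cite{BBFST21} are closer in spirit. We know of no earlier tight
bound for private classification of Gaussians with unknown covariances. Choosing
a few linear features for Gaussian classes is itself a standard
technique~\cite{KA98}.

Our algorithms use several existing ideas. These are the stable leverage filter
of Brown, Hopkins and Smith~\cite{BHS23}, the Gaussian sampling mechanism of
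Alabi, \emph{et al.}~\cite{AKTVZ23}, the private least squares estimator of
Brown, \emph{et al.}~\cite{BHH24}, and the noisy power method~\cite{HP14}. We
prove the variants we need. Our lower bounds start from
fingerprinting~\cite{BUV14}, in the form of the score attack of Cai, \emph{et
al.}~\cite{CWZ23}. That attack requires a parameter estimate. We construct a
substitute from an arbitrary classifier by solving a Poisson equation on the
rotation group, as in Stein's method, and control it with the Bakry--\'Emery
estimate~\cite{BGL14}.

\section{Large Margin Gaussian Classifiers}

The examples $(x_i,y_i)$ are independent. The label $y$ is uniform on $C$
classes, and given $y$ the point $x\in\mR^d$ has law
$P_y=\cN(\mu_y,\Sigma_y)$ with $\Sigma_y\succ0$. Write
$Q_y(x)=(x-\mu_y)^T\Sigma_y^{-1}(x-\mu_y)$. The Bayes rule minimizes the score
$Q_y(x)+\log\det\Sigma_y$. With $z=(x,1)\in\mR^{d+1}$, it has the form used
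in~\cite{SS06,PR10},
\begin{equation}\label{eq:rule}
 h(x)=\operatorname*{argmin}_y\; z^T\Phi_yz+\theta_y,\qquad \Phi_y\succeq0 .
\end{equation}
The \emph{expected error} of a learner is its probability of misclassifying a
fresh example, averaged over the training set and its own randomness.

The Bhattacharyya distance between densities $p,p'$ is
$B=-\log\int\sqrt{pp'}$. We say that the problem has \emph{margin} $m$ if
$B\ge m$ for every two classes. To explain the name, let $x\sim P_y$ and let $G$
be the score of another class minus the score of $y$. Then
$\mE e^{-G/4}=e^{-B}$, so Markov's inequality gives
\begin{equation}\label{eq:margin}
 \Pr[G\le 2B]\le e^{-B/2}.
\end{equation}

When $C=2$ we use the labels $\pm1$. An affine change of coordinates brings any
pair to the form
\begin{equation}\label{eq:canon}
 P_\pm=\cN(\pm\nu,\,I\pm\operatorname{diag}(a)),\qquad
 B=\tfrac12\|\nu\|^2-\tfrac14\sum_i\log(1-a_i^2),
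\end{equation}
where $1>|a_1|\ge\dots\ge|a_d|$. The Bayes error is
$\frac12(1-\TV(P_+,P_-))\le\frac12e^{-B}$. We write $\|\cdot\|$ for the
Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We will
use the bound~\cite{DMR18}
\begin{equation}\label{eq:tv}
 \TV(\cN(\mu,\Sigma),\cN(\mu',\Sigma'))\le
 2\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F
 +\|\Sigma^{-1/2}(\mu'-\mu)\| .
\end{equation}

\begin{definition}
Let $P=(P_+,P_-)$. The \emph{rank $k$ error} $e_k(P)$ is the infimum, over
linear maps $L$ of rank at most $k$, of the Bayes error for predicting $y$ from
$Lx$. The \emph{private error} $R_n(P)$ is the infimum, over
$(\eps,\delta)$-private learners with $n$ examples, of the largest expected
error on an invertible affine image of $P$.
\end{definition}

The learner in the definition of $R_n(P)$ may be tailored to $P$. It knows $\nu$
and $a$, and lacks only the coordinate system.

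We call $P$ \emph{non-nested} if $\mE_{P_-}Q_+\ge d$ and $\mE_{P_+}Q_-\ge d$.
Since $\mE_{P_y}Q_y=d$, this says that each class is on average at least as
close to its own centroid as the other class is. By the inequality of arithmetic
and geometric means, it holds whenever $\det\Sigma_+=\det\Sigma_-$.

\section{Differentially Private Gaussian Classifiers}\label{sec:alg}

We describe $(1,\delta)$-private algorithms. Subsampling makes them
$(\eps,\delta)$-private at the cost of a factor $2/\eps$ in the sample size. Fix
an accuracy $0<\alpha\le1/4$ and put
\[
 \ell=\log(1/\alpha),\qquad
 \Lambda=\lceil c_0\log(Cd/(\alpha\delta))\rceil ,
\]
where $c_0$ is a sufficiently large absolute constant. Constants hidden in
$O(\cdot)$ inside proofs do not depend on $c_0$. The \emph{list of length $N$}
for a class consists of its first $N$ points, padded with zeros if necessary and
put in random order.

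Call vectors $z_1,\dots,z_n$ \emph{$t$-flat} if $A=\sum_iz_iz_i^T$ is invertible
and $z_i^TA^{-1}z_i\le1/t$ for all $i$. Lemma~\ref{lem:prim} in the appendix
provides two private procedures. On flat inputs, \textsc{Sketch} returns $q$
draws from $\cN(0,A^{-1})$ and a noisy value of $\log\det A$. On flat inputs
with residuals at most $r/4$, \textsc{Regress} returns the least squares
solution plus Gaussian noise with covariance proportional to $A^{-1}$. On other
inputs they may fail. Neither releases an estimate of $A$.

\subsubsection{Algorithm A (two classes).}
Given an integer $1\le k\le d$, set
\begin{gather*}
 s=\alpha^6/\sqrt k,\qquad \Gamma=8\sqrt\ell,\qquad
 K=\lceil4\Gamma^2/s^2\rceil,\qquad n_1=K(d+K)\Lambda^9,\\
 r=\Lambda^2,\qquad t=n_1/(d\Lambda^2),\qquad \delta_0=e^{-2\Lambda}.
\end{gather*}
We identify $v\in\mR^{d+1}$ with the affine feature $x\mapsto v^Tz$. The first
$n_1$ examples are accessed through two kinds of queries.
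\begin{itemize}
\item $\textsc{Mult}(v)$ runs \textsc{Regress} on the $z_i$ with responses
$y_iv^Tz_i$ and privacy parameters $(1/(\sqrt K\Lambda^2),\delta_0)$.
\item $\textsc{Inner}(u,v)$ returns
$\frac1{n_1}\sum_i\clip(u^Tz_i)\clip(v^Tz_i)$ plus Gaussian noise calibrated to
the privacy parameters $(1/(K\Lambda^2),\delta_0)$. Here $\clip$ truncates to
$[-r,r]$.
\end{itemize}
The algorithm searches for features in rounds $j=1,\dots,K$. Round $j$ starts
with $u=0$ and repeats the following steps at most $\Lambda$ times.
\begin{enumerate}
\item Compute
\[
 b=\textsc{Mult}(u)-\frac s8\sum_{l<j}
 \bigl(\textsc{Inner}(w_l,u)\,v_l+\textsc{Inner}(v_l,u)\,w_l\bigr)
\]
and $\tau=\textsc{Inner}(b,b)$.
\item If $\tau\ge s^2$, record $v_j=u$ and $w_j=b/\sqrt\tau$ and end the round.
Otherwise set $u=b/s$.
\end{enumerate}
The search stops early if a round records nothing or a query fails. Let $U$ be
the span of the constant feature and all recorded vectors.

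Finally, the algorithm takes $\tilde O(K^2/\alpha^2)$ new examples and evaluates
on them a basis of the linear features in $U$. It runs the learner
of~\cite{AL22} on each class list, with accuracy $\alpha$ and privacy parameters
$(1/2,\delta/2)$. It outputs the Bayes rule for the two estimated Gaussians.

\subsubsection{Algorithm B (many classes).}
Given a margin $m\ge1$, set
\[
 \rho=\lceil1+d/m\rceil,\qquad q=\rho^2\Lambda^2,\qquad
 t=\rho\Lambda^3,\qquad N=d\rho\Lambda^5 .
\]
From $2CN$ examples, form a list of length $N$ for each class $y$. Run
\textsc{Sketch} on its vectors $z_i$ with privacy parameters $(1/2,\delta/2)$.
This gives draws $g_1,\dots,g_q$ and a noisy log determinant $\theta_y$. Output
the rule~\eqref{eq:rule} with
\[
 \Phi_y=\frac{N-d}{q}\sum_{j=1}^q g_jg_j^T .
\]
If a call fails, output a fixed classifier.

\section{Theoretical Analysis}

\subsection{Proof of Differential Privacy}

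We prove slightly more than privacy of the output, because the error analysis
uses the privacy of the intermediate queries.

\begin{theorem}\label{thm:privacy}
Algorithms A and B run in polynomial time and are $(1,\delta)$-differentially
private. The transcript of the search in Algorithm A is
$(1,e^{-\Lambda})$-differentially private.
\end{theorem}
\begin{proof}
In Algorithm A we have $t\ge K\Lambda^7$, so Lemma~\ref{lem:prim}(b) applies to
\textsc{Mult}. Replacing an example changes the average in \textsc{Inner} by at
most $2r^2/n_1$. There are at most $K\Lambda$ queries of the first kind and
$3K^2\Lambda$ of the second.

Group the at most $3K$ \textsc{Inner} queries of one repetition with its
\textsc{Mult} query. By composition with $\delta'=e^{-2\Lambda}$, each
repetition is $(O(K^{-1/2}\Lambda^{-3/2}),O(Ke^{-2\Lambda}))$-private. Composing
the $K\Lambda$ repetitions in the same way gives the parameters
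$(O(\Lambda^{-1/2}),O(K^2\Lambda e^{-2\Lambda}))$, which are at most
$(1,e^{-\Lambda})$.

Replacing an example changes at most two class lists. Each changes by one
replacement, up to order. Hence the last stage of Algorithm A is
$(1,\delta)$-private for every fixed $U$. The two stages use disjoint examples,
so Algorithm A is $(1,\delta)$-private. The same observation about lists, with
Lemma~\ref{lem:prim}(a), covers Algorithm B. Both algorithms make polynomially
many calls to polynomial time procedures. \qed
\end{proof}

\subsection{Analysis of Excess Error}

In this subsection, ``with high probability'' refers to events whose failure
probabilities are at most $2^{-\Lambda}$ times a fixed polynomial in
$Cd\Lambda/\alpha$. For large $c_0$ they add up to at most $\alpha/4$.

\begin{theorem}\label{thm:upper}
For every $1\le k\le d$ there is a polynomial time $(\eps,\delta)$-private
learner that uses
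\[
 n=\frac{dk}{\eps}\cdot
 \operatorname{poly}\Bigl(\frac1\alpha,\log\frac d\delta\Bigr)
\]
examples and has expected error at most $e_k(P)+\alpha$ on every pair $P$ of
Gaussians.
\end{theorem}
\begin{proof}
We show that Algorithm A has expected error $e_k(P)+O(\alpha)$. Since
$K=O(k\ell\alpha^{-12})$ and $k\le d$, the theorem then follows by rescaling
$\alpha$ and subsampling.

Define inner products on features by
\[
 \langle u,v\rangle_*=\mE[(u^Tz)(v^Tz)],\qquad
 \langle u,v\rangle_{\rm e}=\frac1{n_1}\sum_i(u^Tz_i)(v^Tz_i).
\]
Define operators $D$ and $\hat D$ by
\[
 \langle u,Dv\rangle_*=\mE[y(u^Tz)(v^Tz)],\qquad
 \langle u,\hat Dv\rangle_{\rm e}=\frac1{n_1}\sum_iy_i(u^Tz_i)(v^Tz_i).
\]
Each operator is self-adjoint and has norm at most one in its own inner product.
The vector $\hat Dv$ is the least squares solution in $\textsc{Mult}(v)$.

Given $y$, the variable $v^Tz$ is Gaussian with second moment at most
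$2\|v\|_*^2$. So $z$ is sub-Gaussian after whitening, and in particular
\begin{equation}\label{eq:tail}
 \Pr\bigl[|v^Tz|>4\sqrt\Lambda\,\|v\|_*\bigr]\le2e^{-\Lambda}.
\end{equation}
Apply concentration of sub-Gaussian second moment matrices~\cite{V12} to
$z1_{y=1}$ and $z1_{y=-1}$. With high probability, for all $u,v$ with
$\|u\|_*=\|v\|_*=1$,
\begin{equation}\label{eq:conc}
 |\langle u,v\rangle_{\rm e}-\langle u,v\rangle_*|\le\zeta,\qquad
 |\langle u,\hat Dv\rangle_{\rm e}-\langle u,Dv\rangle_*|\le\zeta,
\end{equation}
where $\zeta=O(\sqrt{(d+\Lambda)/n_1})\le s/\Lambda$. With high probability all
whitened $z_i$ have squared norm $O(d+\Lambda)$, and then the sample is
$t$-flat.

\emph{Step 1: the queries are not affected by clipping.}
Let $\hat D_{-i}v$ be the least squares solution computed without example $i$.
Fix $i$ and a position in the transcript, and let $v$ be the query vector in
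that position, or $0$ if there is none. Consider the event that
$|f^Tz_i|>4\sqrt\Lambda\|f\|_*$ for $f=v$ or for $f=\hat D_{-i}v$.

If the search is run with example $i$ replaced by an independent copy, both
vectors are independent of $z_i$. The event then has probability at most
$4e^{-\Lambda}$ by~\eqref{eq:tail}. Applying Theorem~\ref{thm:privacy}
conditionally on the two datasets, we find that it has probability
$O(e^{-\Lambda})$ in the actual run. So with high probability it occurs for no
$i$ and no position.

Least squares fitted values have Euclidean norm at most that of the responses.
With~\eqref{eq:conc} and flatness, this gives
$\|\hat D_{-i}v\|_*=O(\|v\|_*)$. The $i$th residual is
$(1-z_i^TA^{-1}z_i)$ times the leave-one-out residual
$y_iv^Tz_i-z_i^T\hat D_{-i}v$. Therefore, for every query vector with
$\|v\|_{\rm e}\le4\Gamma$, all values $v^Tz_i$ and all residuals are
$O(\Gamma\sqrt\Lambda)\le r/4$ in absolute value. On such vectors,
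\begin{equation}\label{eq:ideal}
 \textsc{Mult}(v)=\hat Dv+\sigma_1g,\qquad
 \textsc{Inner}(u,v)=\langle u,v\rangle_{\rm e}+\sigma_2g'.
\end{equation}
Here $g$ is a fresh standard Gaussian vector for
$\langle\cdot,\cdot\rangle_{\rm e}$, $g'$ is a fresh $\cN(0,1)$ variable, and
\[
 \sigma_1=\Theta(\sqrt{dK}\Lambda^{11/2}/n_1),\qquad
 \sigma_2=O(K\Lambda^{13/2}/n_1).
\]
Define the \emph{ideal run} by using~\eqref{eq:ideal} for all queries, with the
same Gaussian variables. With high probability the two runs agree as long as all
query vectors have empirical norm at most $4\Gamma$.

\emph{Step 2: progress of the ideal run.}
All norms in this step are empirical. With high probability, every
$\|\sigma_1g\|$ is at most $s/20$ and every $|\sigma_2g'|$ is at most
$1/(K\Lambda)\le s^2/10$. Write
$(v\otimes w)u=\langle w,u\rangle_{\rm e}v$. At the start of round $j$, put
\[
 M=\frac s8\sum_{l<j}(v_l\otimes w_l+w_l\otimes v_l),\qquad F=\hat D-M .
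\]
Since $|\tau-\|b\|^2|\le s^2/10$, all the vectors $u,v_l,w_l$ have squared norm
at most $1.1$. It follows that $b=Fu+\xi$ with $\|\xi\|\le s/10$.

If the round records a pair, then
\[
 \langle w_j,Fv_j\rangle_{\rm e}
 =\frac{\|b\|^2-\langle b,\xi\rangle_{\rm e}}{\sqrt\tau}
 \ge0.9\sqrt\tau-0.11s\ge\frac{3s}4 .
\]
The increment of $M$ has Frobenius norm at most $0.275s$. So $\|F\|_F^2$
decreases by at least $\frac s2\cdot\frac{3s}4-(0.275s)^2\ge s^2/4$. Let
$\hat\Pi$ be the orthogonal projection onto the current span $U$. After $j$
recorded pairs we have $M=\hat\Pi M\hat\Pi$, and hence
\begin{equation}\label{eq:progress}
 \frac{js^2}4\le\|\hat D\|_F^2-\|\hat D-M\|_F^2
 \le2\|\hat\Pi\hat D\hat\Pi\|_F\|M\|_F-\|M\|_F^2
 \le\|\hat\Pi\hat D\hat\Pi\|_F^2 .
\end{equation}

Next, a round with $\|F\|\ge2s$ records a pair with high probability. To see
this, condition only on the data and the earlier rounds, and continue the
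recursion $u\leftarrow(Fu+\xi)/s$ for all $\Lambda$ steps. The vectors $\xi$ are
independent centered Gaussians with covariance at least $\sigma_1^2I$. Take a
unit eigenvector of $F$ whose eigenvalue has the largest absolute value. The
component of the final $u$ along it is Gaussian with standard deviation at least
$2^{\Lambda-1}\sigma_1/s\ge2^{\Lambda-1}/n_1$. Its absolute value therefore
exceeds $2$ with high probability. A round that records nothing, however, ends
with $\|u\|^2\le1.1$.

While $\|M\|_F\le2\Gamma$, every query vector has norm at most
$1.05(1+2\Gamma)+0.1\le4\Gamma$, so the actual run is ideal. Follow it until it
ends or $\|M\|_F$ first exceeds $2\Gamma$. By~\eqref{eq:progress}, the span $U$
at that moment satisfies
\begin{equation}\label{eq:dichotomy}
 \|\hat\Pi\hat D\hat\Pi\|_F\ge\Gamma
 \qquad\text{or}\qquad
 \|\hat D(I-\hat\Pi)\|\le\|F\|<2s .
\end{equation}
Later rounds can only enlarge $U$, which cannot increase its Bayes error.

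\emph{Step 3: passing to the population.}
Let $\Pi$ be the projection onto this $U$ for $\langle\cdot,\cdot\rangle_*$.
Norms of $D$ and $\Pi$ refer to that inner product. In the first case
of~\eqref{eq:dichotomy}, write both bilinear forms in a population orthonormal
basis of $U$. Then~\eqref{eq:conc} gives
\[
 \Gamma\le2\|\Pi D\Pi\|_F+2\zeta\sqrt{2K+1}\le2\|\Pi D\Pi\|_F+\Gamma/2 ,
\]
so $\|\Pi D\Pi\|_F^2\ge4\ell$. In the second case, let $\|w\|_*=1$ and
$\Pi w=0$. By~\eqref{eq:conc}, $\|\hat\Pi w\|_{\rm e}\le2\zeta$. Thus
$\|\hat Dw\|_{\rm e}=O(s)$, and~\eqref{eq:conc} again gives $\|Dw\|_*=O(s)$.
So $\|D(I-\Pi)\|=O(s)$.

In both cases, Lemma~\ref{lem:subspace} shows that the Bayes error of the
features $U$ is at most $e_k(P)+O(\alpha)$. With probability $1-O(\alpha)$ the
last stage learns both class distributions on $U$ to total variation distance
$\alpha$. The plug-in rule then loses at most another $2\alpha$. \qed
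\end{proof}

For many classes, Algorithm B avoids treating the pairs separately. It releases
one matrix per class, and its dependence on $1/\alpha$ is polylogarithmic.

\begin{theorem}\label{thm:multi}
Let $m\ge c\log(C/\alpha)$ for a large absolute constant $c$. There is a
polynomial time $(\eps,\delta)$-private learner that has expected error at most
$\alpha$ on every problem with margin $m$ and uses
\[
 n=O\Bigl(\frac C\eps\Bigl(d+\frac{d^2}m\Bigr)
 \log^5\frac{Cd}{\alpha\delta}\Bigr)
\]
examples. Without privacy, $\tilde O(C(d+d^2/m^2))$ examples suffice.
\end{theorem}
\begin{proof}
We analyze Algorithm B, noting that $N\ge2d+q$. With high probability no list
needs padding and, as above, every list is $t$-flat. We may therefore analyze
$N$ independent points per class and the output that \textsc{Sketch} gives on
flat inputs.

Fix a test point $x$ and a class $y$, with sample mean $\bar x$ and centered
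scatter matrix $W$. Block inversion gives
\[
 z^TA^{-1}z=\frac1N+(x-\bar x)^TW^{-1}(x-\bar x),\qquad \det A=N\det W .
\]
The matrix $W$ is Wishart with $N-1$ degrees of freedom and is independent of
$\bar x$. For fixed $v\ne0$, the ratio $v^T\Sigma_y^{-1}v/v^TW^{-1}v$ has law
$\chi^2_{N-d}$. Also, $\det W/\det\Sigma_y$ is a product of variables with laws
$\chi^2_{N-1},\dots,\chi^2_{N-d}$~\cite{M82}. Given $A$, the value
$z^T\Phi_yz$ is $(N-d)z^TA^{-1}z$ times a $\chi^2_q/q$ variable.

Put $\gamma=\sqrt{\Lambda/q}=1/(\rho\sqrt\Lambda)$. With high probability each
of these chi-square variables is within a factor $1\pm O(\gamma)$ of its mean.
Since $\bar x\sim\cN(\mu_y,\Sigma_y/N)$, with high probability
\[
 |(x-\bar x)^T\Sigma_y^{-1}(x-\bar x)-Q_y(x)|=O(\gamma\sqrt{Q_y(x)}+1).
\]
With probability $1-\alpha/4$, all Laplace noises are $O(\log(C/\alpha))$. So,
up to an additive constant common to all classes, $z^T\Phi_yz+\theta_y$ differs
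from the Bayes score by
\begin{equation}\label{eq:scoreerr}
 O\bigl(\gamma(Q_y(x)+d)+\log(C/\alpha)\bigr).
\end{equation}

Now let $x\sim P_y$. With probability $1-\alpha/2$, we have
$Q_y(x)=O(d+\ell)$ and, by~\eqref{eq:margin}, every other class $y'$ has score
gap $G\ge2B\ge2m$. By~\eqref{eq:canon},
\[
 |\log\det\Sigma_y-\log\det\Sigma_{y'}|
 \le\sum_i\log\frac{1+|a_i|}{1-|a_i|}\le4B+2d .
\]
Hence $Q_{y'}(x)\le3G+O(d+\ell)$. Since $\gamma d\le m/\sqrt\Lambda$, the
errors~\eqref{eq:scoreerr} for $y$ and $y'$ add up to
$O(G/\sqrt\Lambda+\log(C/\alpha))<G$. So $x$ is classified correctly.

Without privacy, take $N=2d+q$, $\Phi_y=(N-d)A^{-1}$ and $\theta_y=\log\det A$.
This is the usual plug-in rule, and the same calculation applies. \qed
\end{proof}

\subsection{Lower Bounds on the Error}

Both lower bounds come from one inequality. It limits how much any private
learner can gain from adapting to a random rotation. We give $SO(p)$ the metric
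induced by the Frobenius norm.

\begin{theorem}\label{thm:rotation}
Let $p\ge4$ and $\delta\le\eps/p$. For $O\in SO(p)$, let $\pi_O$ be the density
of a Gaussian point, or of a labeled Gaussian example, after $p$ of its
coordinates are rotated by $O$. Suppose the score
$S_O=\nabla_O\log\pi_O$ satisfies
$\mE\langle S_O,v\rangle^2\le\lambda^2\|v\|^2$ for all tangent vectors $v$.

Draw $O$ uniformly, and let $h$ be the output of an $(\eps,\delta)$-private
algorithm on $n$ samples from $\pi_O$. Let $\bar\pi=\int\pi_O\,dO$. Then for
every payoff $u(h,\cdot)$ with values in $[0,1]$,
\[
 \mE\int u(h,\cdot)\,\pi_O\;\le\;
 \mE\int u(h,\cdot)\,\bar\pi+\frac{32\,n\eps\lambda^2}{p}.
\]
\end{theorem}
\begin{proof}
Let $f_h(O)=\int u(h,\cdot)\pi_O$, and let $\bar f_h$ be its average over $O$.
The function $f_h$ is smooth, and $\nabla f_h=\mE[uS_O]$ has norm at most
$\lambda$.

The Ricci curvature of $SO(p)$ is $\kappa=(p-2)/4\ge p/8$~\cite{Me19}. The
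Bakry--\'Emery estimate~\cite{BGL14} says that the heat semigroup then satisfies
$\|\nabla e^{t\Delta}f\|_\infty\le e^{-\kappa t}\|\nabla f\|_\infty$. So
$\phi_h=\int_0^\infty(e^{t\Delta}f_h-\bar f_h)\,dt$ satisfies
\[
 -\Delta\phi_h=f_h-\bar f_h,\qquad \|\nabla\phi_h\|\le\lambda/\kappa .
\]
Given the samples $X_1,\dots,X_n$, the law of $h$ does not depend on $O$.
Integrating by parts in $O$ against $\prod_i\pi_O(X_i)$ therefore gives
\begin{equation}\label{eq:attack}
 \mE[f_h(O)-\bar f_h]=\sum_{i=1}^n\mE Z_i(h),\qquad
 Z_i(h)=\langle\nabla\phi_h(O),S_O(X_i)\rangle .
\end{equation}

Let $h'$ be the output when $X_i$ is replaced by an independent copy. Condition
on $O$ and on both datasets. Then
$|Z_i|\le b_i:=(\lambda/\kappa)\|S_O(X_i)\|$ for every possible output.
Integrating the privacy inequality over level sets gives, for the positive and
negative parts,
\[
 \mE Z_i^+(h)\le e^\eps\mE Z_i^+(h')+\delta b_i,\qquad
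 \mE Z_i^-(h)\ge e^{-\eps}\mE Z_i^-(h')-\delta b_i .
\]
Subtracting and removing the conditioning, we get
\[
 \mE Z_i(h)\le\mE Z_i(h')+2\eps\,\mE|Z_i(h')|+2\delta\,\mE b_i .
\]
Given $O$, the output $h'$ is independent of $X_i$ and the score has mean zero.
So $\mE Z_i(h')=0$ and $\mE|Z_i(h')|\le\lambda^2/\kappa$. Since
$\dim SO(p)\le p^2$, we also have $\mE b_i\le p\lambda^2/\kappa$. Each term
of~\eqref{eq:attack} is thus at most
$4\eps\lambda^2/\kappa\le32\eps\lambda^2/p$. \qed
\end{proof}

We use the theorem when the rotations fix the mean and act inside a diagonal
block $I+E$ of a block diagonal covariance, with $\|E\|\le\eta\le1/2$. A
skew-symmetric direction $V$ changes this block at rate $VE-EV$. The Fisher
information in this direction is
\begin{equation}\label{eq:fisher}
 \tfrac12\|(I+E)^{-1/2}(VE-EV)(I+E)^{-1/2}\|_F^2\le8\eta^2\|V\|_F^2 ,
\end{equation}
so we may take $\lambda^2=8\eta^2$. Only the operator norm of $E$ appears. This
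is why many weak directions do not help a private learner.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that for every non-nested pair $P$, every
$k\ge1$, every $0<\alpha\le1/4$ and every $\delta\le\eps/d$,
\[
 n\le\frac{dk}\eps\quad\Longrightarrow\quad
 R_n(P)\ge e_{k/\alpha^c}(P)-\alpha .
\]
\end{theorem}
\begin{proof}
Let $j=\lceil c_0\ell k/\alpha^2\rceil$. Choose $c$ so that
$k/\alpha^c\ge c_0\ell^2\alpha^{-10}j\ge j+1$. If $k/\alpha^c\ge d$, the claim
holds because no classifier beats the Bayes error. If $e_{j+1}(P)\le\alpha$, it
is also trivial. So assume
\begin{equation}\label{eq:assume}
 j\le\frac{\alpha^{10}d}{c_0\ell^2},\qquad e_{j+1}(P)>\alpha .
\end{equation}

\emph{Step 1: the directions given to the learner.}
Use the coordinates~\eqref{eq:canon}. Let $H$ be the span of $\nu$ and the first
$j$ coordinate vectors. Let $W=H^\perp$ and $p=\dim W$, so that $p\ge d/2\ge8$.
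The projection onto $H$ has Bayes error greater than $\alpha$, so its
Bhattacharyya distance is at most $\ell$. It follows that
\begin{equation}\label{eq:head}
 \|\nu\|^2\le2\ell,\qquad 1-|a_1|\ge\alpha^4/2,\qquad
 \sum_{i\le j}a_i^2\le4\ell .
\end{equation}
In particular, for $i>j$ we have $|a_i|\le\eta$, where
$\eta:=2\alpha/\sqrt{c_0k}\le1/6$.

\emph{Step 2: a metric in which length is uninformative.}
Let $E_W$ be the compression of $\operatorname{diag}(a)$ to $W$, and put
$\psi(\theta)=\tr((I+\theta E_W)^{-1}E_W)$ for $|\theta|\le1$. The non-nesting
conditions read
\[
 \sum_i\frac{a_i}{1+a_i}\le2\nu^T\Sigma_+^{-1}\nu,\qquad
 \sum_i\frac{a_i}{1-a_i}\ge-2\nu^T\Sigma_-^{-1}\nu .
\]
By~\eqref{eq:head}, the right sides are $O(\ell\alpha^{-4})$ in absolute value,
and the terms $i\le j$ contribute $O(\alpha^{-4}\sqrt{j\ell})$. The space $W$
has codimension at most one in the span of the remaining coordinates. By
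eigenvalue interlacing, passing to $W$ changes each sum by at most one. So
\[
 \psi(1)\le b,\qquad \psi(-1)\ge-b,\qquad
 \text{where } b=O(\ell\alpha^{-4}\sqrt j).
\]
By continuity, some $\theta\in[-1,1]$ has $|\psi(\theta)|\le b$.

Apply the linear map that is the identity on $H$ and $(I+\theta E_W)^{-1/2}$ on
$W$, and call the resulting pair $P'$. Its covariances on $W$ are
\[
 I+(\pm1-\theta)E',\qquad E'=(I+\theta E_W)^{-1}E_W,\qquad |\tr E'|\le b .
\]
Each covariance of $P'$ is block diagonal, with one block for the first $j$
coordinates and one for the rest. The second block is within
$2\eta/(1-\eta)\le3\eta\le1/2$ of the identity in operator norm.

\emph{Step 3: the random instance.}
Rotate $W$ by a uniform $O\in SO(p)$. Every resulting pair is an affine image of
$P$, and the means do not move. Apply Theorem~\ref{thm:rotation} with payoff
$1_{h(x)=y}$ and, by~\eqref{eq:fisher}, $\lambda^2=72\eta^2$. The expected error
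of any private learner is at least
\begin{equation}\label{eq:gain}
 \tfrac12\bigl(1-\TV(\bar P_+,\bar P_-)\bigr)-O(k\eta^2),
\end{equation}
where $\bar P_\pm$ is the average of $P'_\pm$ over the rotations.

The cross-covariance of $H$ and $W$ has rank at most one, has norm at most
$3\eta$, and lies in the second block. By~\eqref{eq:tv}, $P'_\pm$ is within
$O(\eta)$ of the product of its marginals on $H$ and $W$. Averaging over
rotations does not increase this distance. It makes the marginal on $W$
spherically symmetric, so that it is determined by the law of its length.
Lemma~\ref{lem:radial} now gives
\[
 \TV(\bar P_+,\bar P_-)\le\TV(P_+|_H,P_-|_H)+O(\eta+b/\sqrt p).
\]
By~\eqref{eq:assume}, $b/\sqrt p=O(\alpha/\sqrt{c_0})$. So~\eqref{eq:gain} is at
least $e_{j+1}(P)-O(\alpha/\sqrt{c_0})$, which proves the theorem for large
$c_0$. \qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the sample
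complexity of each problem.

\begin{corollary}
Let $P$ be non-nested, $0<\delta\le\eps/d$, and $\beta\ge e_d(P)+\alpha$. Let
$n(\beta)$ be the least $n$ with $R_n(P)\le\beta$, and $k(\beta)$ the least
$k\ge1$ with $e_k(P)\le\beta$. Then
\[
 \frac d\eps\bigl(\alpha^ck(\beta+\alpha)-1\bigr)\le n(\beta)\le
 \frac d\eps\,k(\beta-\alpha)\cdot
 \operatorname{poly}\Bigl(\frac1\alpha,\log\frac d\delta\Bigr).
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take
$k=\lceil\alpha^ck(\beta+\alpha)\rceil-1$. If $k=0$ there is nothing to prove.
Otherwise $e_{k/\alpha^c}(P)>\beta+\alpha$, and Theorem~\ref{thm:lower} gives
$R_n(P)>\beta$ for all $n\le dk/\eps$. \qed
\end{proof}

As an example, let $\nu=0$ and let $a$ have $j$ nonzero entries, half equal to a
small number $\eta$ and half equal to $-\eta$. Assume $j\ge c\eta^{-2}$ for a
large constant $c$. Then $e_k\ge\frac12-O(\eta\sqrt k)$ by~\eqref{eq:tv}, and
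$e_k\le e^{-k\eta^2/4}$ for $k\le j$. Reaching error $1/4$ privately therefore
takes $\tilde\Theta(d/(\eps\eta^2))$ examples, \emph{however large $j$ is}. The
non-private bound $\tilde O(d+d^2/(j^2\eta^4))$ improves as $j$ grows.

Some condition such as non-nesting is needed in Theorem~\ref{thm:lower}. If the
means agree and $\Sigma_-$ is a multiple of $\Sigma_+$, then any $k$ coordinates
are optimal features. Learning their distribution has a cost independent of $d$.

Finally, we show that Algorithm B is optimal in $C$, $d$, $m$ and $\eps$
simultaneously, up to logarithmic factors.

\begin{theorem}\label{thm:multilower}
Let $C\ge2$, $\delta\le\eps/d$, and $c\log C\le m\le d/144$ for a large absolute
constant $c$. An $(\eps,\delta)$-private learner with expected error at most
$1/4$ on every problem with margin $m$ needs
\[
 n=\Omega\Bigl(\frac{Cd^2}{\eps m}\Bigr)
\]
examples. This holds even if all means are zero and
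$\frac12I\preceq\Sigma_y\preceq\frac32I$.
\end{theorem}
\begin{proof}
Let $\eta=6\sqrt{m/d}\le1/2$, and let $J$ be a diagonal sign matrix with
$|\tr J|\le1$. Draw independent uniform $O_y\in SO(d)$. Put $J_y=O_yJO_y^T$ and
$P_y=\cN(0,I+\eta J_y)$. By~\eqref{eq:canon}, the distance between two classes
satisfies
\[
 B\ge\frac{\eta^2}{36}\|J_y-J_{y'}\|_F^2
 =\frac md\bigl(2d-2\tr(J_yJ_{y'})\bigr).
\]
As a function of $O_y$, the trace has mean at most $1/d$ and is
$2\sqrt d$-Lipschitz. An $L$-Lipschitz function on $SO(d)$ exceeds its mean by
$t$ with probability at most $e^{-\Omega(dt^2/L^2)}$~\cite{Me19}. So all these
traces are at most $d/2$, and the problem has margin $m$, with probability at
least $1-C^2e^{-\Omega(d^2)}\ge0.9$. The learner's expected accuracy on the
random problem is thus at least $0.675$.

Fix $y$. Condition on all labels, and on the rotations and points of the other
classes. The learner is then a private algorithm on the $n_y$ points of class
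$y$. Theorem~\ref{thm:rotation} and~\eqref{eq:fisher}, with payoff
$1_{h(x)=y}$, give
\[
 \mE P_y(h=y)\le\mE\bar P(h=y)+256\,\eps\eta^2\,\mE[n_y]/d .
\]
The rotation average $\bar P$ is the same for all classes. Averaging over $y$,
we find that the expected accuracy is at most
\[
 \frac1C+\frac{256\,n\eps\eta^2}{Cd}
 =\frac1C+O\Bigl(\frac{n\eps m}{Cd^2}\Bigr).
\]
Since $1/C\le1/2$, the theorem follows. \qed
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors, how many examples are needed to
classify Gaussian data privately at constant accuracy. For a non-nested pair of
classes the cost is $d/\eps$ examples for each linear feature that the target
accuracy requires. For $C$ classes with margin $m$ it is $Cd^2/(\eps m)$ in the
worst case. This confirms the expectation of~\cite{PR10} that a large margin
lowers the cost of privacy, and shows that a linear dependence on the number of
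classes is unavoidable.

Several questions remain. We have not optimized the powers of $1/\alpha$ in the
two-class bounds, and they are large. For nested pairs and for more than two
classes, we have no description of the cost of each individual problem. It would
also be interesting to know whether the number of linear features governs
private learning when each class is a mixture of Gaussians.

\section*{Appendix}

The first lemma is a version of the filter in~\cite{BHS23}. Primes mark
quantities computed from an adjacent dataset. When comparing weights, we treat
the replaced point and its replacement as different points, each having weight
zero in the other dataset.

\begin{lemma}\label{lem:weights}
Let $J\ge2$ be an integer, $t\ge6J$ and $\lambda=2/t$. From $z_1,\dots,z_n$ one
can compute in polynomial time a score $S\in[0,J]$ and weights
$\omega_i\in[0,1]$ with the following properties. Write
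$A=\sum_i\omega_iz_iz_i^T$.
\begin{enumerate}
\item[(a)] If the input is $t$-flat, then $S=0$ and all weights equal one.
\item[(b)] $|S-S'|\le2$.
\item[(c)] If $S,S'<J$, then $\sum_i(\omega_i-\omega_i')_+\le2$, and
$z_iz_i^T\preceq\lambda A$ whenever $\omega_i>0$. Moreover
$A'\succeq(1-2\lambda)A$. If $A$ is invertible, then
$A^{-1/2}A'A^{-1/2}-I$ has trace norm at most $8\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an index set $I$ write $A_I=\sum_{i\in I}z_iz_i^T$. For $0\le j\le2J+1$, let
$I_j$ be the largest set $I$ such that $(t-j)z_iz_i^T\preceq A_I$ for all
$i\in I$. This property is preserved by unions. So $I_j$ exists, and it is found
by repeatedly deleting violators. The sets $I_j$ increase with $j$. Define
\[
 S=\min\Bigl\{J,\min_{0\le j\le J}(n-|I_j|+j)\Bigr\},\qquad
 \omega_i=\frac1J\bigl|\{J<j\le2J:i\in I_j\}\bigr| .
\]
Part (a) is immediate. Let $i^*$ be the replaced index. Removing it from $I_j$
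leaves a matrix that is at least $(1-\frac1{t-j})A_{I_j}$. Hence
$I_j\setminus\{i^*\}\subseteq I'_{j+1}$. With the symmetric inclusion, this
gives (b).

If $S,S'<J$, then $I_J$ and $I_J'$ each omit fewer than $J$ indices. For
$i\ne i^*$ the inclusion gives
$\omega_i-\omega_i'\le J^{-1}1_{i\notin I_J'}$. Summing, and adding one for
$i^*$, proves the first claim of (c). If $\omega_i>0$, then $i\in I_{2J}$ and
\[
 A\succeq A_{I_J}\succeq\Bigl(1-\frac J{t-2J}\Bigr)A_{I_{2J}}
 \succeq(t-3J)z_iz_i^T ,
\]
which proves the second. Together they give $A'\succeq(1-2\lambda)A$. By
symmetry $A'\preceq2A$, so every point with positive weight in either dataset
has $z_iz_i^T\preceq2\lambda A$. Since $\sum_i|\omega_i-\omega_i'|\le4$, the
trace norm bound follows. \qed
\end{proof}

Part (a) of the next lemma follows~\cite{AKTVZ23,BHS23}. Part (b) is a guarantee
of the kind proved in~\cite{BHH24}, for which we give a short proof using the
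Huber loss.

\begin{lemma}\label{lem:prim}
Let $\eps_0\le1$, $\delta_0\le1/2$ and $L=\log(1/\delta_0)$. For a large
absolute constant $c$, there are polynomial time $(\eps_0,\delta_0)$-private
procedures with the following behavior, where $A=\sum_iz_iz_i^T$.
\begin{enumerate}
\item[(a)] Let $t\ge c\sqrt qL/\eps_0$. On $t$-flat input, \textsc{Sketch}
returns $q$ independent draws from $\cN(0,A^{-1})$, and $\log\det A$ plus
Laplace noise of scale $O(1/\eps_0)$.
\item[(b)] Let $t\ge cL^2/\eps_0^2$ and $r>0$. \textsc{Regress} takes pairs
$(z_i,b_i)$. If the $z_i$ are $t$-flat and the least squares solution $\hat u$
has $|b_i-z_i^T\hat u|\le r/4$ for all $i$, it returns a draw from
$\cN(\hat u,\sigma^2A^{-1})$ with $\sigma=cr\sqrt{L/t}/\eps_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to prove $(O(\eps_0),O(\delta_0))$-privacy and rescale the
parameters. Let $J$ be an integer that is a large constant multiple of
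$L/\eps_0$.

To \emph{test} a score in $[0,J]$, add noise with density proportional to
$e^{-\eps_0|\xi|/2}$ on $(-J/2,J/2)$, and fail unless the result is below $J/2$.
A score of $0$ always passes and a score of $J$ always fails. Scores that differ
by at most two give $(\eps_0,\delta_0)$-close outcomes. If one of two such
scores is $J$, both runs fail except with probability $\delta_0$. So the steps
after a test need only be compared when both scores are below $J$.

Both procedures test the score of Lemma~\ref{lem:weights}, and then work with
the weighted matrix $A$. They fail if $A$ is singular. By
Lemma~\ref{lem:weights}(c), this happens for both datasets or for neither. Let
$\beta_i$ be the eigenvalues of $A^{-1/2}A'A^{-1/2}-I$, so that
$\sum_i|\beta_i|\le8\lambda$.

(a) Release the stated quantities for the weighted $A$. Under the first dataset,
the log likelihood ratio of the $q$ draws is
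$\frac12\sum_{j\le q}\sum_i(\beta_ig_{ij}^2-\log(1+\beta_i))$, with independent
standard Gaussians $g_{ij}$. Its mean is $O(q\lambda^2)$. By Bernstein's
inequality, it exceeds its mean by at most $O(\sqrt q\lambda L)$ with
probability $1-\delta_0$. Both quantities are $O(\eps_0)$. The same holds with
the datasets exchanged. The log determinants differ by $O(\lambda)\le1$, which
the Laplace noise covers.

(b) Let $\mathcal H$ be the Huber function whose derivative is truncation to
$[-r,r]$. Let $u$ minimize $F(u)=\sum_i\omega_i\mathcal H(b_i-z_i^Tu)$, with
ties broken by a fixed rule, and let $e_i=b_i-z_i^Tu$. Put
\[
 \varphi(e)=\min\{1,(4|e|/r-1)_+\},\qquad
 T=\Bigl(\sum_i\omega_i\varphi(e_i)^2\Bigr)^{1/2}.
\]
Test $\min\{T,J\}$, and on passing release a draw from $\cN(u,\sigma^2A^{-1})$.
On the inputs described in the lemma, $u=\hat u$ and $T=0$.

For privacy, suppose $T<J$ and write $\|v\|_A^2=v^TAv$. The points with
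$|e_i|\ge r/2$ have total weight at most $J^2$. On the ball
$\|v-u\|_A\le r/(4\sqrt\lambda)$, all other points of positive weight stay in
the quadratic range of $\mathcal H$. On this ball, $F'$ is therefore strongly
convex with matrix
\[
 (1-\lambda J^2-2\lambda)A\succeq A/2 .
\]
Since $\nabla F(u)=0$, the dual norm of $\nabla F'(u)$ is at most
$4r\sqrt{2\lambda}\le6r\sqrt\lambda$. So $F'(v)>F'(u)$ whenever
$24r\sqrt\lambda<\|v-u\|_A\le r/(4\sqrt\lambda)$. This range is nonempty for
large $c$, and convexity gives $\|u'-u\|_A\le24r\sqrt\lambda$.

The function $\varphi$ is $(4/r)$-Lipschitz. The triangle inequality in the
weighted Euclidean norm therefore gives
\[
 T'\le T+\frac4r\|u'-u\|_A+\sqrt2\le T+2 .
\]
By symmetry, $\min\{T,J\}$ changes by at most two. Finally, the shift from $u$
to $u'$ is covered by the choice of $\sigma$, and the change of covariance is
covered by (a) with $q=1$. \qed
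\end{proof}

In the next lemma, $D$ and all norms refer to the population inner product from
the proof of Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:subspace}
Let $U$ be a space of affine features that contains the constants. Let $\Pi$ be
the orthogonal projection onto $U$, and $e(U)$ the Bayes error of these
features.
\begin{enumerate}
\item[(a)] If $\|\Pi D\Pi\|_F^2\ge4\ell$, then $e(U)\le\alpha$.
\item[(b)] If $\|D(I-\Pi)\|\le s'$, then
$e(U)\le e_k(P)+\alpha+O(s'\sqrt k\,\alpha^{-5})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an orthonormal basis $(1,x_U)$ of $U$. In class $\pm$, the vector $x_U$ has
mean $\pm\mu$ and second moment $I\pm D_0$, where
$\|\Pi D\Pi\|_F^2=\|D_0\|_F^2+2\|\mu\|^2$. The average of the two class
covariances is $\bar\Sigma=I-\mu\mu^T\preceq I$. Let $a_i$ be the eigenvalues of
$\bar\Sigma^{-1/2}D_0\bar\Sigma^{-1/2}$. By~\eqref{eq:canon}, the Bhattacharyya
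distance on $U$ is
\[
 B_U=\frac{\|\mu\|^2}{2(1-\|\mu\|^2)}-\frac14\sum_i\log(1-a_i^2)
 \ge\frac14\|\Pi D\Pi\|_F^2 .
\]
Since $e(U)\le e^{-B_U}$, this proves (a).

For (b) we may assume $e(U)>\alpha$ and $s'\le1$. Then $B_U\le\ell$, so
$1-|a_i|\ge\alpha^4/2$ and $\bar\Sigma\succeq I/(1+2\ell)$. Both class
covariances of $x_U$ are thus at least $(\alpha^5/4)I$.

Let $V$ be the span of any $k$ linear features. Extend the basis to an
orthonormal basis $(1,x_U,x_W)$ of $U+V$, so that $x_W$ has at most $k$
coordinates. In each class the mean of $x_W$ has norm at most $s'$. The class
covariance of $(x_U,x_W)$ differs from the block diagonal matrix with blocks
$\operatorname{Cov}_\pm(x_U)$ and $I$ by a matrix of norm $O(s')$ and rank at
most $2k$. By~\eqref{eq:tv}, replacing $x_W$ by independent standard Gaussian
noise changes each class distribution by $O(s'\sqrt k\,\alpha^{-5})$ in total
variation. Such noise carries no information about the label. So
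\[
 e(U)\le e(U+V)+O(s'\sqrt k\,\alpha^{-5}),
\]
and taking the infimum over $V$ proves (b). \qed
\end{proof}

\begin{lemma}\label{lem:radial}
Let $p\ge8$, let $E$ be a symmetric $p\times p$ matrix, and suppose
$I+tE\succeq I/2$ for $t_0\le t\le t_1$. The laws of $\|x\|$ under
$\cN(0,I+t_0E)$ and $\cN(0,I+t_1E)$ are at total variation distance at most
\[
 4(t_1-t_0)\bigl(|\tr E|/\sqrt p+\|E\|\bigr).
\]
\end{lemma}
\begin{proof}
Let $g\sim\cN(0,I)$, $Y=g^TEg$ and $R=\|g\|^2+tY$. Then $R$ has the law of
$\|x\|^2$ at parameter $t$. Let $f$ be a smooth function with values in $[0,1]$
and bounded derivative. We have $g\cdot\nabla R=2R$, and $Y/R$ is homogeneous of
degree zero. Gaussian integration by parts therefore gives
\[
 \frac d{dt}\mE f(R)=\mE\Bigl[\frac Y{2R}\,g\cdot\nabla_gf(R)\Bigr]
 =\mE\Bigl[f(R)\frac Y{2R}(\|g\|^2-p)\Bigr].
\]
Since $2R\ge\|g\|^2$, the absolute value of the right side is at most
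$\mE\bigl[|Y|\,|1-p/\|g\|^2|\bigr]$. We have
\[
 \mE Y^2\le(\tr E)^2+2p\|E\|^2,\qquad
 \mE\Bigl(1-\frac p{\|g\|^2}\Bigr)^2=\frac{2p+8}{(p-2)(p-4)}\le\frac8p .
\]
Apply the Cauchy--Schwarz inequality, integrate over $t$, and take the supremum
over $f$. \qed
\end{proof}

\end{document}
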